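# Asymptotic Optimality of the Planar RRT When Paths May Turn at Edge Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karaman and Frazzoli showed that the best path in the Rapidly-exploring Random Tree (RRT) converges almost surely to a suboptimal cost in every dimension $d\ge2$. They obtained optimality by testing on the order of $\log n$ further connections per sample. This paper determines when further tests are needed, for uniform sampling and Euclidean length. In the plane, the edges of the RRT cross one another, and a path that changes edges at a crossing is still collision-free. First, it is proven that the shortest such path in the unmodified planar RRT converges almost surely to the optimum, provided that the optimum can be approached by paths with positive clearance. Second, a lower bound is given. When the free space and the goal are convex, the error after $n$ samples is almost surely of the exact order $(\log n)^{-3/2}$. Third, for $d\ge3$ no path along the edges of the RRT approaches the optimum, provided that the optimal paths fill a set of measure zero. The planar path can be extracted in $O(n\log n)$ expected time, with no additional collision test.

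## I. Introduction

A sampling-based motion planner learns about its environment through collision tests. Each successful test certifies one line segment as free, and the planner assembles a solution from the certified segments. Poor solutions can therefore have two causes. The planner may have certified too few segments, or it may fail to use those that it has. This paper asks which of the two explains the suboptimality of the RRT.

### A. Sampling-Based Algorithms

The RRT [3] extends the nearest existing vertex toward each new sample and performs one collision test per iteration. It is probabilistically complete [3], [4]. Once it has covered the free space, it grows like the random nearest-neighbor tree, a connection used by Anand and Devroye [5] to bound its height and total length.

The nearest-neighbor tree has been studied by Preater [6], Aldous [7], Lichev and Mitsche [8], and Basdevant, Blanc, Curien and Singh [9]. The descendants of a late vertex stay close to it, and the descendants of one vertex can surround those of another [6], [9]. These works treat the structure as an abstract tree. They do not consider the cycles formed by its drawing in the plane.

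### B. Optimal Motion Planning

Karaman and Frazzoli [1], [2] established that the RRT is not asymptotically optimal. In their obstacle-free planar experiment, its average cost settles near $\sqrt2$ times the optimum. Nechushtan, Raveh and Halperin [10] gave environments in which the paths can be arbitrarily poor. The remedies in [1], called RRG and RRT\*, attempt on the order of $\log n$ connections per sample. Solovey et al. [11] later found a gap in the optimality argument for RRT\* and gave a proof for a larger connection radius.

Several lines of work reduce this effort. Solovey and Kleinbort [12] showed that a constant expected number of neighbors gives paths within a constant factor of the shortest. Other methods postpone collision tests [13], [14] or grow a tree in a state–cost space [15]. Closest in spirit to the present paper is path hybridization [16], which improves on several runs of a planner by adding connections between their paths. Each of these methods changes the segments that are tested.

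### C. Statement of Contributions

Here a single run of the original RRT is left unchanged, and paths are sought in the union of its edges. For uniform sampling and Euclidean length, we prove the following.

- In the plane, this union is asymptotically optimal whenever the optimum can be approached with positive clearance (Theorem 3).
- For convex planar instances, the error is almost surely $\Theta((\log n)^{-3/2})$ (Theorem 6 and Corollary 7).
- For $d\ge3$, the union is almost surely suboptimal whenever the optimal paths fill a null set (Theorem 9).
- The planar edges have $O(n)$ intersections in expectation, so the best path can be extracted in $O(n\log n)$ expected time (Theorem 10).

Under these assumptions, the negative result of [1] extends from the tree to the set of certified paths exactly when $d\ge3$. In the plane, the optimality guarantee of the RRG is available from the collision tests of the RRT alone. To our knowledge, neither the planar optimality nor its rate was known. Theorem 9 is essentially the theorem of [1] combined with a general-position argument.

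Some of the tools have precedents. The idea that a sparse random collection of lines can supply nearly straight routes appears in Aldous and Kendall [17]. The lower bound uses a counting argument in the manner of entropy-controlled last-passage percolation [18], together with an elementary form of the square-function estimates of Dorronsoro [19] and Jones [20].

### D. Paper Organization

Section II fixes the notation and the problem. Section III describes the algorithms, Section IV states the results, and Section V concludes. All the main proofs are in the Appendix.

## II. Preliminary Material

### A. Notation

The Euclidean norm is written $|\cdot|$, the closed ball with center $x$ and radius $r$ is $B(x,r)$, and Lebesgue measure is $\mu$. The segment between $a$ and $b$ is $[a,b]$. A number is *dyadic* if it is an integer power of two. An edge has *scale* $\ell$, for dyadic $\ell$, if its length lies in $[\ell,2\ell)$. Logarithms are natural. The letter $C$ denotes a positive constant whose value may change from line to line.

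### B. Problem Formulation

Throughout, $X_{\rm free}\subset\mathbb R^d$ is a bounded Borel set, $x_{\rm init}$ is an interior point of it, and $X_{\rm goal}\subset X_{\rm free}$ is open. A path in $X_{\rm free}$ from $x_{\rm init}$ to $X_{\rm goal}$ is *feasible*. The infimum of the lengths of feasible paths is $c^*$, and it is assumed that $0<c^*<\infty$.

**Problem 1 (Optimal planning).** *Produce feasible paths whose lengths converge to $c^*$.*

A path has *clearance* $\delta$ if $B(x,\delta)\subset X_{\rm free}$ for each of its points $x$. Let $c_\delta$ be the infimum of the lengths of paths with clearance $\delta$ that start at $x_{\rm init}$ and end at a point $y$ with $B(y,\delta)\subset X_{\rm goal}$.

## III. Algorithms

Fix a step size $\eta>0$. The samples are independent and uniform on $X_{\rm free}$.

> **Algorithm 1 (RRT).** Begin with the single vertex $x_{\rm init}$. For each sample $x$:
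> 1. Find the vertex $v$ nearest to $x$.
> 2. Let $z$ be the point of $[v,x]$ at distance $\min\{\eta,|x-v|\}$ from $v$.
> 3. If $[v,z]\subset X_{\rm free}$, add the vertex $z$ and the edge $[v,z]$.

The vertex $v$ is the *parent* of the edge and $z$ is its *child*. The *trace* $T_n\subset X_{\rm free}$ is the union of $x_{\rm init}$ and the edges present after $n$ iterations.

Let $Y_n$ be the least length of a path in the tree from $x_{\rm init}$ to a vertex in $X_{\rm goal}$. This is the quantity studied in [1]. Let $Z_n$ be the least length of a path in the set $T_n$ from $x_{\rm init}$ to such a vertex. Both are infinite if there is no such vertex. Both sequences are non-increasing, and $c^*\le Z_n\le Y_n$.

In the plane, $Z_n$ is computed as follows.

> **Algorithm 2 (Path extraction).**
> 1. Compute all intersections between the edges of the RRT.
> 2. Subdivide the edges at these points.
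> 3. In the resulting plane graph, return a shortest path from $x_{\rm init}$ to a vertex of the RRT in $X_{\rm goal}$.

## IV. Analysis

### A. Asymptotic Optimality in the Plane

**Assumption 2 (Robust optimum).** *$c_\delta\to c^*$ as $\delta\to0$.*

**Theorem 3.** *Let $d=2$ and $\delta_n=n^{-1/500}$. There is an absolute constant $\phi$ such that, almost surely, for all sufficiently large $n$,*
$$Z_n\le\big(1+\phi(\log n)^{-3/2}\big)\,c_{\delta_n}+\delta_n .$$
*In particular, under Assumption 2, $\mathbb P(\lim_{n\to\infty}Z_n=c^*)=1$.*

The exponent $1/500$ has not been optimized.

**Remark 4 (Other costs).** Let the cost be the line integral of a positive continuous function on the closure of $X_{\rm free}\subset\mathbb R^2$. The proof also shows that, almost surely, the limiting least cost in $T_n$ is at most the cost of every feasible path with positive clearance.

### B. A Lower Bound on the Rate of Convergence

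**Assumption 5 (Visible convex goal).** *The set $X_{\rm goal}$ is convex, and $c^*$ equals the Euclidean distance from $x_{\rm init}$ to $X_{\rm goal}$.*

**Theorem 6.** *Let $d=2$ and let Assumption 5 hold. There is a constant $\phi'>0$, depending only on the instance, such that, almost surely, for all sufficiently large $n$,*
$$Z_n\ge c^*+\phi'(\log n)^{-3/2}.$$

**Corollary 7.** *If $d=2$ and both $X_{\rm free}$ and $X_{\rm goal}$ are convex, then $Z_n-c^*=\Theta((\log n)^{-3/2})$ almost surely.*

*Proof.* Assumption 5 holds. Move the endpoint of the optimal segment by $O(\delta)$ toward the center of a fixed ball in the goal. By convexity, this gives $c_\delta\le c^*+O(\delta)$. Now apply Theorems 3 and 6. ∎

The corollary covers the obstacle-free experiment of [1].

### C. Almost Sure Suboptimality in Higher Dimensions

Write $D(\cdot,\cdot)$ for the infimal length of a path in $X_{\rm free}$, and let
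$$X_{\rm opt}=\{x: D(x_{\rm init},x)+D(x,X_{\rm goal})=c^*\}.$$

**Assumption 8 (Null optimal set).** *$\mu(X_{\rm opt})=0$.*

**Theorem 9.** *Let Assumption 8 hold and $d\ge3$. Almost surely, $Z_n=Y_n$ for all $n$, and $\lim_{n\to\infty}Z_n>c^*$.*

Hence, in this setting, no procedure that returns only paths certified by the collision tests of the RRT solves Problem 1.

### D. Computational Complexity

**Theorem 10.** *Let $d=2$ and fix the instance and $\eta$. The expected number of intersecting pairs of edges after $n$ iterations is $O(n)$. Consequently, Algorithm 2 runs in $O(n\log n)$ expected time in the real-RAM model.*

## V. Conclusion

In the plane, the RRT certifies enough segments to approach the optimum. Its suboptimality comes from restricting paths to turn only at vertices. Allowing turns at crossings removes the gap without a further collision test, and in convex instances leaves an error of exact order $(\log n)^{-3/2}$. For $d\ge3$ there are no crossings, and additional tests are necessary.

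The results are asymptotic and the constants are large. No claim is made about performance at practical sample sizes. It remains open whether $(\log n)^{3/2}(Z_n-c^*)$ converges in convex instances.

## Appendix

### Comparison with the Nearest-Neighbor Forest

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$, with the last coordinate read as a birth time. Let $\Pi_t$ be the set of positions born by time $t$. The points that fall in $X_{\rm free}$, in order of birth, serve as the samples. Almost surely, their number by time $t$ is asymptotic to $\mu(X_{\rm free})t$.

Join each point of $\Pi$ to the nearest earlier point, and call the result the *forest*. Its law is invariant under rigid motions and under the scalings $(x,t)\mapsto(\lambda x,\lambda^{-d}t)$. Let $S(s,t)$ be the union of the forest edges with both endpoints born in $(s,t]$.

In both the forest and the RRT, every point of an edge has the parent as its nearest earlier vertex. This gives the following separation property.

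> **(S)** The children of edges of length at least $\ell$ are at mutual distance at least $\ell$.

Call a vertex of the RRT *exceptional* if it is the root or if $z\ne x$ in the iteration that created it. Exceptional vertices are at mutual distance at least $\eta$, so their number is bounded by a constant. Every other vertex is a point of $\Pi$.

The *disc* of an edge is the ball centered at its child with radius equal to its length. The following is immediate.

> **(E)** A forest edge is an edge of the RRT if both of its endpoints become vertices and its disc contains no exceptional vertex.

Let $K_\delta$ be the set of points that can be reached from $x_{\rm init}$ by a path with clearance $\delta$.

**Lemma 11.** *As $\delta\to0$, with probability $1-O(\delta)$, every point of $\Pi$ born in $K_\delta$ after time $\delta^{-2d-1}$ becomes a vertex of the RRT.*

*Proof.* This is the usual covering argument [4], [5]. Take a grid with cells of diameter $\delta/4$. The $O(\delta^{-d})$ cells that meet $K_\delta$ form a connected set containing the root. A point born in such a cell becomes a vertex if that cell, or one touching it, already contains a vertex.

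Consider $\lfloor\delta^{-d-1/2}\rfloor$ consecutive time intervals of length $\delta^{-d-1/2}$. With probability $1-O(\delta)$, every such cell receives a point in every interval. Each interval then adds an occupied cell until all are occupied. ∎

By the Borel–Cantelli lemma along dyadic $\delta$, almost surely all but finitely many points of $\Pi$ in any fixed $K_\delta$ become vertices.

The next lemma is a version of known estimates [6]–[9]. A *line of descent* is a sequence of edges in which the child of each edge is the parent of the next. An edge is born when its child is.

**Lemma 12.** *Let $W$ be a ball. Almost surely, for all large dyadic $\tau$, every line of descent in the forest that has a vertex in $W$ and whose edges are born after $\tau$ has length at most $\tau^{-1/(2d)}$. The same holds for lines of descent in the RRT that start at the root.*

*Proof.* Fix $\rho>0$ and let $W'$ be the $2\rho$-neighborhood of $W$. For dyadic $s$, put
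$$a=\frac1{10d},\qquad r_s=s^{-(1-a)/d},\qquad k_s=\lceil s^{2a}\rceil .$$
Almost surely, the following hold for all large $s$.

(i) Every point of $W'$ is within $r_s$ of a point of $\Pi$ born in $W'$ during $(s/2,s]$.

(ii) There is no sequence of $k_s$ points of $\Pi$ in $W'$, born in increasing order during $(s,2s]$, with consecutive distances at most $r_s$.

A union bound over a grid shows that (i) fails with probability at most $Cs\exp(-s^a/C)$. The expected number of sequences in (ii) is at most $Cs(Cs^a)^{k_s-1}/k_s!$. Both bounds are summable.

By (i), an edge born after $s$ with an endpoint within $\rho$ of $W$ has length at most $r_s$. By (ii), as long as a line of descent stays within $\rho$ of $W$, its edges born in $(s,2s]$ have total length at most $k_sr_s\le2s^{-3/(4d)}$. The sum over dyadic $s\ge\tau$ is eventually less than $\min\{\rho,\tau^{-1/(2d)}\}$. So the line never leaves that neighborhood, and the bound follows.

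For the RRT, take $W=\{x_{\rm init}\}$ and $\rho$ with $B(x_{\rm init},3\rho)\subset X_{\rm free}$. After a finite time, the new vertices in $W'$ are exactly the new points of $\Pi$ there. The same argument applies. ∎

### Proof of Theorem 3

In this section $d=2$, and $\Lambda$ is a fixed square containing the unit neighborhood of $X_{\rm free}$.

#### Outline of the proof

First, it is shown that neighboring subtrees eventually cross each other. A percolation argument then produces *connectors*, which join any two points along late edges at a constant multiple of their distance.

Second, a given segment is replaced by a nearly straight polygonal path that runs along forest edges for all but a small fraction of its length. The edges are inserted from coarse scales to fine ones.

Finally, the remaining gaps are closed with connectors, and the result is transferred to the RRT.

#### Neighboring families cross

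For $v\in\Pi_\tau$, the *$\tau$-family* of $v$ consists of $v$ and all lines of descent from $v$ whose edges are born after $\tau$. Every point of $\Pi$ is a vertex of exactly one $\tau$-family.

**Lemma 13.** *Fix a segment $[a,b]$ and $\varepsilon>0$. Almost surely, for some finite $t$, the set $S(1,t)$ contains a path from $B(a,\varepsilon)$ to $B(b,\varepsilon)$ that stays within $\varepsilon$ of $[a,b]$ and uses only edges shorter than $\varepsilon$.*

*Proof.* We first prove the following claim.

> Fix $\tau$. Let $u,v\in\Pi_\tau$ be distinct and let $W=B(u,12|u-v|)$. Almost surely, if only finitely many $\tau$-families have a vertex in $W$, then their union contains a path from $u$ to $v$ that uses finitely many edges.

For $t\ge\tau$, take the families that have a vertex in $W$ by time $t$, and let $G_t$ be the union of their parts born by time $t$. The set $G_t$ increases with $t$ and contains $\Pi_t\cap W$. Suppose that $u$ and $v$ lie in different components of $G_t$.

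Start with $(u',v')=(u,v)$. If some $z\in\Pi_t$ within $0.9|u'-v'|$ of $u'$ lies outside the component of $u'$, replace the pair by $(u',z)$. Apply the same rule at $v'$. The distances decrease geometrically, so all points involved lie in $B(u,10|u-v|)$. There are finitely many such points, so the procedure stops.

Choose coordinates in which the final pair is $u'=(-10,0)$ and $v'=(10,0)$. Color the component of $u'$ red and that of $v'$ blue. All points of $\Pi_t$ in $B(u',18)$ are red, and all those in $B(v',18)$ are blue. In particular, $B(0,8)$ contains no point of $\Pi_t$.

Now wait for the next seven points $q_1,\dots,q_7$ born in $B(0,20)$, a ball contained in $W$. Call this trial a *success* if they fall within $0.1$ of
$$(-2,2),\ (-2,-2),\ (5,0),\ (2,0),\ (0,0),\ (-1.5,0),\ (-3,0),$$
in this order. Given the past, a success has probability $200^{-14}$. On success, the parents are as follows.

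- The parent of $q_1$ is a point of $\Pi_t$ within $8.4$ of $q_1$. It is therefore within $16.8$ of $u'$, and is red.
- The parent of $q_2$ is $q_1$, since $|q_2-q_1|\le4.2$ and all other earlier points are more than $5$ away.
- The parent of $q_3$ is a point of $\Pi_t$ within $5.1$ of $q_3$, since $q_1$ and $q_2$ are more than $7$ away. This parent is blue.
- For $i=4,5,6,7$, the parent of $q_i$ is $q_{i-1}$. The distances to $q_{i-1}$ are at most $3.2,\ 2.2,\ 1.7,\ 1.7$. The distances to all other earlier points exceed $4.2,\ 2.6,\ 1.8,\ 2.0$, respectively.

The edges $[q_1,q_2]$ and $[q_6,q_7]$ cross. Thus two families that were in different components of $G_t$ now intersect.

Repeat such trials for as long as $u$ and $v$ remain in different components. A pair of families can be joined in this way only once, so finitely many families allow only finitely many successes. Infinitely many trials would almost surely produce infinitely many successes. This proves the claim, simultaneously for all dyadic $\tau$ and all $u,v\in\Pi_\tau$.

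To deduce the lemma, decrease $\varepsilon$ so that no point of $\Pi_1$ is within $\varepsilon$ of $[a,b]$. By Lemma 12, for large dyadic $\tau$, every $\tau$-family with a vertex within $\varepsilon$ of $[a,b]$ has diameter less than $\varepsilon/4$. In particular, there are finitely many such families.

For large $\tau$, there is also a sequence of points of $\Pi_\tau$ within $\varepsilon/50$ of $[a,b]$, running from $B(a,\varepsilon)$ to $B(b,\varepsilon)$, with consecutive distances at most $\varepsilon/25$. Apply the claim to each consecutive pair. The families used stay within $\varepsilon$ of $[a,b]$, so they contain no point of $\Pi_1$. ∎

#### Construction of the connectors

**Lemma 14.** *There are absolute constants $M$ and $C_0$ with the following property. As $w\to0$, with probability $1-O(w)$, every pair $a,b\in\Lambda$ has a connector. This is a connected finite union of pieces of edges of $S(w^{-4},Mw^{-4})$, all edges being shorter than $w$, such that:*

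*(i) it has total length at most $C_0(|a-b|+w)$ and lies within $2w$ of $[a,b]$;*

*(ii) for each $z\in\{a,b\}$, it contains a closed curve separating $B(z,w/4)$ from the complement of $B(z,w)$, and also a path between these two sets.*

*Proof.* Call a site $z\in\mathbb Z^2$ *good* if $S(1,M)$ contains a closed curve surrounding $z$ in the annulus $\{x:0.7\le\|x-z\|_\infty\le0.9\}$ that has length at most $M$ and uses only edges shorter than $0.1$. Otherwise call it *bad*.

Apply Lemma 13 to the four sides of the square of half-side $0.8$, each extended slightly past its corners. It follows that the probability $q$ that a site is bad tends to zero as $M\to\infty$. The state of $z$ depends only on $\Pi$ in $z+[-2,2]^2$. The curves of two adjacent good sites intersect.

Consider a rectangle of sites with $N$ columns and $H$ rows. We use planar duality [21]: a set of sites that meets every left–right lattice path contains a top–bottom path in which diagonal steps are allowed.

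Suppose that there are fewer than $H/2$ disjoint good left–right paths. By Menger's theorem and duality, some self-avoiding top–bottom path contains fewer than $H/2$ good sites. If it has $k\ge H$ sites, more than $k/2$ of them are bad. At least $k/50$ of these are congruent modulo $5$ in both coordinates, and hence independent. So this event has probability at most
$$N\sum_{k\ge H}8^k\,2^k\,q^{k/50}\le2Ne^{-H},$$
once $M$ is fixed large enough. Outside this event, one of the disjoint good paths has at most $2N$ sites. The curves of these sites form a connected set of length at most $2NM$.

Rescale so that the lattice spacing is $w^2$, take $H=\lfloor1/(1000w)\rfloor$, and align the rectangle with a given segment. Then take a union bound over segments with endpoints in a grid of mesh $w/1000$. With probability $1-O(w)$, every segment $[x,y]$ in the unit neighborhood of $\Lambda$ has the following property. There is a path in $S(w^{-4},Mw^{-4})$ from $B(x,w/100)$ to $B(y,w/100)$ that stays within $w/100$ of $[x,y]$ and has length at most $C(|x-y|+w)$.

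A connector is the union of nine such paths. Four follow the sides of a square of half-side $w/2$ centered at $a$, each extended by $w/10$ at both ends. Four do the same at $b$. The ninth follows $[a,b]$, extended by $3w/2$ at both ends. ∎

By (ii), two connectors with a common endpoint intersect. A connector also meets every segment longer than $w$ that starts at one of its endpoints.

#### Construction of a nearly straight path

**Lemma 15.** *Let $L=\log(1/\delta)$. There is an absolute constant $C_1$ such that, as $\delta\to0$, the following holds with probability $1-O(\delta)$. Any two distinct points $a,b\in\delta^4\mathbb Z^2\cap\Lambda$ are joined by a polygonal path that stays within $\delta^5$ of $[a,b]$ and has length at most $(1+C_1L^{-3/2})|a-b|$. Its sides have length at least $\delta^{102}$ and are of two kinds:*

- rides, *which are edges of $S(\delta^{-6},\delta^{-204})$ of length at most $\delta^5$;*
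- gaps, *whose total length is at most $L^{-3/2}|a-b|$.*

*The first and last sides are gaps, and no two rides are adjacent.*

*Proof.* **Parameters.** Set $\rho_0=1$ and $g_0=\delta^5$, and define
$$m_j=\lceil\rho_j^{-1/3}\rceil,\quad D_j=\frac L{m_j},\quad \rho_{j+1}=\rho_j\Big(1-\frac1{8D_j}\Big),\quad g_{j+1}=\frac{g_j}{3m_j},\quad \ell_j=\frac{g_j}L .$$
Stop at the first $J$ with $\rho_J\le L^{-3/2}$. For $j<J$ we have $D_j\ge\sqrt L/2$. Also $\rho_J\ge L^{-3/2}/2$, which gives $\sum_{j<J}1/D_j=O(\log L)$.

Use the identity $1=8L(\rho_j-\rho_{j+1})/(m_j\rho_j)$ and the bound $\log(3m)\le2\sqrt m$. They give
$$\log\frac{g_0}{g_J}=\sum_{j<J}\log(3m_j)\le16L\sum_{j<J}(\rho_j-\rho_{j+1})\rho_j^{-5/6}\le96L .$$
Hence $J\le96L$, $g_J\ge\delta^{101}$ and $\ell_j\ge\delta^{102}$.

Put $t_j=\kappa\ell_j^{-2}$, where $\kappa\le1$ is chosen next. The time windows $(t_j/2,t_j]$ are disjoint and increasing, and for small $\delta$ they lie in $(\delta^{-6},\delta^{-204}]$.

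**Room for new edges.** Say that round $j$ is *uncrowded* if every segment of length at most $2g_j$ in the unit neighborhood of $\Lambda$ has at most $L/1000$ points of $\Pi_{t_j/2}$ within distance $4\ell_j$.

Round the endpoints of such a segment to $\ell_j\mathbb Z^2$ and enlarge the distance to $5\ell_j$. This leaves $O(\delta^{-408})$ regions to consider. Each contains a Poisson number of points with mean at most $C\kappa L$, and this number exceeds $L/1000$ with probability at most $(C\kappa)^{L/1000}$. Fix an absolute $\kappa$ for which this is at most $\delta^{410}$. Then all rounds are uncrowded with probability $1-O(\delta)$.

Finally, fix $A$ so that $e^{-8\pi\kappa}\kappa^2A^2/4=50$, and put
$$\theta_j=AD_j^{-3/4},\qquad h_j=A\ell_jD_j^{-1/4}.$$

**One round.** Begin with the single gap $[a,b]$. We maintain the following invariant before round $j$: every gap has length at least $g_j$, and the total gap length $G$ is at most $\rho_j|a-b|$.

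If $G\le\rho_{j+1}|a-b|$, skip the round. Otherwise, drop the index $j$ from $m,D,\ell,\theta,h$. Cut each gap into *pieces* with lengths in $[g_j,2g_j)$, and cut each piece into $m$ equal *parts*. The parts have lengths in $[D\ell,2D\ell)$, so their number $P$ satisfies
$$\frac G{2D\ell}\le P\le\frac G{D\ell}.$$

Along the middle third of each part, place $\lfloor D/30\rfloor$ disjoint discs of radius $4\ell$, each with a diameter inside that third. Suppose the round is uncrowded. Then at most $mD/1000$ discs of any one piece contain a point of $\Pi_{t_j/2}$. Therefore at least $0.9P$ parts have at least $D/50$ empty discs each.

In an empty disc, use coordinates centered at its center, with the first axis along the part. Call the disc *successful* if exactly two points $p,q$ are born in it during $(t_j/2,t_j]$, and
$$p\in[-\ell,-\ell/2]\times[-h,h],\qquad q\in[\ell/2,\ell]\times[p_2-\theta\ell,\,p_2+\theta\ell].$$
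Given the process up to time $t_j/2$, this has probability
$$e^{-8\pi\kappa}\Big(\frac{\kappa}{2\ell^2}\Big)^2\,\ell h\cdot\theta\ell^2=\frac{50}D .$$
For small $\delta$, the points $p$ and $q$ are at most $2.1\ell$ apart, and each is at least $2.9\ell$ from the complement of the disc. Hence $[p,q]$ is a forest edge.

If a part $[u,v]$ has a successful disc, choose one. Replace the part by the gap $[u,p]$, the ride $[p,q]$ and the gap $[q,v]$. Both new gaps have length at least $D\ell/3=g_{j+1}$. The other parts remain gaps.

The direction of a new gap differs from that of its part by at most $6AD^{-5/4}$, and that of a ride by at most $\theta$. Moreover,
$$\sum_{j<J}D_j^{-5/4}=O(L^{-1/8}\log L)\to0 .$$
So the polygon is always a graph over $[a,b]$ with slopes $o(1)$. In particular, the discs of different parts are disjoint, and their outcomes are conditionally independent.

A part with $D/50$ empty discs succeeds with probability at least $1-e^{-1}>0.6$. Also $P\ge L^{-3/2}/(4\delta)$, since $G>\rho_{j+1}\delta^4$. By Hoeffding's inequality, at least $P/2$ parts succeed, except with probability $O(\exp(-\delta^{-1/2}))$. This bound allows a union over all rounds and all pairs $a,b$.

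**Accounting.** Since $|p_2|,|q_2|\le2h$, one replacement increases the length of the polygon by at most
$$\frac{\theta^2\ell}2+2\cdot\frac{(2h)^2}{2D\ell/3}\le13A^2\ell D^{-3/2}.$$
The ride has length at least $\ell$, so the total gap length decreases by at least $\ell/2$. After the round, it is at most $G-P\ell/4\le G(1-1/(8D))$. This restores the invariant.

The length added in round $j$, divided by $|a-b|$, is at most
$$13A^2\rho_jD_j^{-5/2}=104A^2(\rho_j-\rho_{j+1})D_j^{-3/2}\le CL^{-3/2}(\rho_j-\rho_{j+1})\rho_j^{-1/2}.$$
The sum over $j$ is at most $CL^{-3/2}\int_0^1\rho^{-1/2}\,d\rho$, as required. Round $j$ moves the polygon by at most $2h_j\le\ell_j$, and $\sum_j\ell_j\le\delta^5$. ∎

#### Transfer to the RRT

Apply Lemma 11 with $\delta/2$, Lemma 14 with $w=\delta^{103}$, and Lemma 15. By the Borel–Cantelli lemma, almost surely all three conclusions hold for every sufficiently small dyadic $\delta$. Suppose that $c_\delta<\infty$, and let $\sigma$ be a path as in its definition, of length at most $c_\delta+\delta^2$.

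For small $\delta$, the balls of radius $\delta^2$ around the exceptional vertices are disjoint. Modify $\sigma$ to avoid their interiors, as follows.

- Let $a_0$ be the point at distance $\delta^2$ from the root on the first edge of the RRT. Start at $a_0$, and follow the circle around the root to the last exit of $\sigma$ from that ball.
- For each other ball, replace the portion between the first entry and the last exit by an arc. If the path ends in the ball, stop at the first entry.

These changes add $O(\delta^2)$ to the length. Inscribe a polygon using arclength steps of at most $\delta^2/10$, round its vertices to $\delta^4\mathbb Z^2$, and remove consecutive repetitions. The resulting polygon has length at most $(1+O(\delta^2))c_\delta+O(\delta^2)$. It stays within $O(\delta^2)$ of $\sigma$ and at distance at least $\delta^2/2$ from every exceptional vertex.

Replace each side by the path of Lemma 15. Then replace each gap by a connector. Every gap is longer than $w$, so its connector has length at most $2C_0$ times its own. Add one more connector, from $a_0$ to the first vertex of the polygon.

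The rides, the connectors and the segment $[x_{\rm init},a_0]$ form a connected set. Its total length is at most
$$(1+CL^{-3/2})\,c_\delta+O(\delta^2),$$
with $C$ absolute.

Every forest edge used has both endpoints in $K_{\delta/2}$, born after time $\delta^{-6}$. These endpoints become vertices by Lemma 11. The disc of such an edge contains no exceptional vertex. By (E), all these edges belong to the RRT, and they are present at time $\delta^{-413}$. The edges of the last connector near the end of the polygon have their endpoints in $X_{\rm goal}$. Reaching one of these endpoints costs at most a further $w$.

Given $n$, take the dyadic $\delta\in(\delta_n/2,\delta_n]$. For large $n$, fewer than $n$ samples have been drawn by time $\delta^{-413}$. Since $c_\delta\le c_{\delta_n}$ and $L\ge(\log n)/500$, the theorem follows. ∎

For Remark 4, run the same construction on a fixed path $\sigma$ with positive clearance. Each side of the polygon has length $O(\delta^2)$. It is replaced by a set within $o(1)$ of it, whose length is at most $1+o(1)$ times its own. Uniform continuity of the integrand gives the claim.

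### Proof of Theorem 6

Let $e=(1,0)$. For dyadic $D$, put $\theta=D^{-3/4}$. Call an edge *aligned* if one of its two unit directions is within $\theta$ of $e$. A nearly optimal path must run mostly along aligned edges. We show that it cannot collect enough of them.

Let $\gamma:[1,2]\to\mathbb R^2$ be parametrized by arclength, and define its *energy* by $\mathcal E=\int_1^2|\gamma'-e|^2$. For dyadic $g\le1/2$, put $N=1/g$ and $s_i=1+ig$. For $1\le i\le N-1$, let $\beta_{g,i}$ be the supremum on $[s_{i-1},s_{i+1}]$ of the distance between $\gamma$ and its linear interpolant on that interval. Put
$$Q_g=\frac1g\sum_i\beta_{g,i}^2 .$$

**Lemma 16.** $\sum_gQ_g\le70\,\mathcal E$.

*Proof.* Take the Haar expansion $\gamma'-e=\sum_{k\ge0}\Delta_k$. Here $\Delta_k$ is constant on dyadic intervals of length $2^{-k}$ and, for $k\ge1$, has mean zero on those of twice that length. We have $\sum_k\|\Delta_k\|_2^2=\mathcal E$. Let $F_k(s)=\int_1^s\Delta_k$, and fix $g=2^{-j}$.

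If $k>j$, then $F_k$ vanishes at every $s_i$. Thus $\beta_{g,i}(F_k)\le2^{-k/2}\|\Delta_k\|_{L^2[s_{i-1},s_{i+1}]}$, and
$$Q_g(F_k)\le2\cdot2^{j-k}\|\Delta_k\|_2^2 .$$

If $k\le j$, then $\beta_{g,i}(F_k)$ is $g/2$ times the size of the jump of $\Delta_k$ at $s_i$. The squared jumps sum to at most $4\cdot2^k\|\Delta_k\|_2^2$, so
$$Q_g(F_k)\le2^{k-j}\|\Delta_k\|_2^2 .$$

Since $Q_g^{1/2}$ is a seminorm that vanishes on affine functions, we obtain $Q_g^{1/2}\le\sqrt2\sum_k2^{-|j-k|/2}\|\Delta_k\|_2$. Young's convolution inequality completes the proof. ∎

**Lemma 17.** *There is an absolute constant $C_2$ such that, almost surely, the following holds for all large dyadic $D$ and all dyadic $\ell\le D^{-9/8}$. If $|\gamma(1)|\le2$ and $\mathcal E\le\theta^2$, then the aligned forest edges of scale $\ell$ that meet $\gamma$ have total length at most*
$$C_2\big(D^{-1}+D^{1/4}Q_{D\ell}^{1/2}\big).$$

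*Proof.* **A fixed region.** The children of aligned edges of scale $\ell$ have spatial intensity at most
$$\int_0^\infty C\theta\ell^2t\,e^{-\pi\ell^2t}\,dt\le C\theta/\ell^2. \tag{1}$$
Indeed, for a point born at time $t$, the disc of radius $\ell$ around it must be empty, and two sectors of total area $C\theta\ell^2$ must contain an earlier point.

By (S), any $81k$ such children include $k$ at mutual distance greater than $4\ell$. For $k$ such locations, the defining events depend on disjoint discs. The multivariate Mecke formula [22] therefore gives, for any fixed region $R$,
$$\mathbb P(R\text{ contains at least }81k\text{ such children})\le\frac{(C\theta\mu(R)/\ell^2)^k}{k!}. \tag{2}$$

**Coding the paths.** Put $g=D\ell$, $N=1/g\ge D^{1/8}$ and $h=\ell D^{-1/4}$, so that $\theta gh=\ell^2$. Let $z_i$ be a point of $h\mathbb Z^2$ nearest to $\gamma(s_i)$. Let
$$k_i=\lceil2\beta_{g,i}/h\rceil+4,\qquad m=\sum_ik_i\ge N .$$
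Call the sequences $(z_i)$ and $(k_i)$ the *code* of $\gamma$, and call $m$ its *weight*.

We have $|z_{i+1}-2z_i+z_{i-1}|\le k_ih$. There are $O(h^{-4})$ choices for $z_0$ and $z_1$, and $h^{-1}=D^{5/4}N\le N^{11}$. There are at most $2^m$ choices for $(k_i)$, and then at most $\prod_i(2k_i+1)^2\le9^m$ choices for the second differences. Hence at most $C^m$ codes have weight $m$.

Let $R$ be the union, over $i$, of the $k_ih$-neighborhoods of the parallelograms
$$[z_{i-1},z_{i+1}]+\big([-2\ell,2\ell]\times\{0\}\big).$$
This region is determined by the code. For large $D$ we have $2\theta\ell\le h$, so $R$ contains the child of every aligned edge of scale $\ell$ that meets $\gamma$.

Write $y_i$ for the second coordinate of $z_i$. Each parallelogram has perimeter $O(g)$, and $k_ih=O(g)$. Steiner's formula gives
$$\mu(R)\le4\ell\sum_i|y_{i+1}-y_{i-1}|+Cghm\le4\ell(2\theta+2Nh)+Cghm\le Cghm .$$
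The second inequality uses $\int|\gamma'-e|\le\theta$. The third uses $\ell\theta\le h=ghN$.

**Union bound.** Apply (2) with $k=C_3m$, for a large integer $C_3$. The probability that some code of weight $m$ has at least $81C_3m$ children in its region is at most
$$C^m(C/C_3)^{C_3m}\le e^{-m}.$$
This is summable over $m\ge N$, dyadic $N\ge D^{1/8}$, and dyadic $D$. So almost surely, for all large $D$, the total length in question is at most
$$2\ell\cdot81C_3m\le C\Big(\ell N+\frac\ell h\sum_i\beta_{g,i}\Big)\le C\big(D^{-1}+D^{1/4}Q_g^{1/2}\big).$$
The last step is the Cauchy–Schwarz inequality. ∎

#### Completion of the proof

Rescale and move the instance so that $x_{\rm init}=0$, $B(0,4)\subset X_{\rm free}$, $c^*\ge2$, and the point of the closed goal nearest to $0$ is $c^*e$. By convexity, the goal lies in $\{x_1\ge c^*\}$. Let $I=[1,2]\times\{0\}$.

Almost surely, only finitely many points of $\Pi$ in $B(0,3)$ fail to become vertices. None of them lies on $I$, and no exceptional vertex does. Hence there is a random $r\in(0,1)$ such that every edge of the RRT that is shorter than $r$ and comes within $r$ of $I$ is a forest edge. By (S), the RRT has finitely many edges of length at least $r$. Almost surely none is parallel to $e$, so none is aligned when $D$ is large.

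Given $n$, take the dyadic $D\in[\Gamma\log n,2\Gamma\log n)$, where $\Gamma$ is a large absolute constant. Suppose that $Z_n\le c^*+\theta^2/8$. Let $\gamma$ be a simple path attaining $Z_n$, parametrized by arclength. Then
$$\int|\gamma'-e|^2=2\int(1-\gamma'\cdot e)\le\theta^2/4 .$$
In particular, $|\gamma(s)-se|\le\theta$ for $s\le2$. For large $n$, every aligned edge used by $\gamma|_{[1,2]}$ is therefore a forest edge. We bound the length of $\gamma|_{[1,2]}$ in four portions.

1. *Edges that are not aligned.* On these, $|\gamma'-e|>\theta$. They contribute at most $1/4$.

2. *Edges of scale less than $n^{-2}$.* There are at most $n$ of them, so they contribute at most $2/n$.

3. *Aligned edges of scale $\ell\in(D^{-9/8},1)$.* The children of those that come within $\theta$ of $I$ lie in a fixed rectangle of area $O(\theta)$. By (1), their expected total length is at most $\sum_\ell C\theta^2/\ell=O(D^{-3/8})$. By Markov's inequality and the Borel–Cantelli lemma along dyadic $D$, they eventually contribute at most $1/8$.

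4. *Aligned edges of the remaining scales.* There are at most $4\log n\le4D/\Gamma$ such scales. By Lemmas 16 and 17 and the Cauchy–Schwarz inequality, they contribute at most
$$C_2\Big(\frac4\Gamma+D^{1/4}\sqrt{\frac{4D}\Gamma}\,\sqrt{70}\,\theta\Big)=O(\Gamma^{-1/2}).$$
This is at most $1/8$ once $\Gamma$ is fixed large enough.

The four contributions sum to less than $1$, whereas $\gamma|_{[1,2]}$ has length $1$. This contradiction shows that, almost surely, for all large $n$,
$$Z_n-c^*>\theta^2/8\ge(2\Gamma\log n)^{-3/2}/8 .$$
Undoing the rescaling proves the theorem. ∎

### Proof of Theorem 9

Condition on the tree before some iteration. Suppose that the new edge, with parent $v$, meets an earlier edge $f$ at a point other than $v$. Then the sample lies in the affine hull of $v$ and $f$, which has dimension at most two. There are finitely many such hulls, so for $d\ge3$ this event has probability zero. Almost surely, the trace is therefore an embedded tree, and $Z_n=Y_n$ for all $n$.

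The rest follows the argument of [2], in which late branches of the root are shown to be short. Since $c^*>0$, some ball around the root misses the goal. By Lemma 12, only finitely many children of the root ever lead to a vertex in the goal.

If $Y_n\to c^*$, one of these children $v$ satisfies $|v-x_{\rm init}|+D(v,X_{\rm goal})=c^*$. Then the whole segment $[x_{\rm init},v]$ lies in $X_{\rm opt}$. By Assumption 8 and polar coordinates, the directions in which such a segment can leave the root form a null subset of the sphere. The direction of $v$ is that of a sample, and almost surely no sample has such a direction. Thus $\lim_nZ_n=\lim_nY_n>c^*$ almost surely. ∎

### Proof of Theorem 10

Constants in this proof may depend on the instance and on $\eta$. Let $N_\ell$ be the number of edges of scale $\ell$ after $n$ iterations. By (S), $N_\ell\le C\ell^{-2}$. If $2\ell\le\eta$, an edge of scale $\ell$ requires a sample within $2\ell$ of an existing vertex. Hence also $\mathbb E N_\ell\le Cn^2\ell^2$.

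Let $\ell\le\ell'$. By (S), an edge of scale $\ell$ meets $O(1)$ edges of scale $\ell'$, and an edge of scale $\ell'$ meets $O(\ell'/\ell)$ edges of scale $\ell$. The number of intersecting pairs with these two scales is therefore at most
$$C\min\{N_\ell,(\ell\ell')^{-1}\}\le CN_\ell^{3/4}(\ell\ell')^{-1/4}.$$
Summing over $\ell'\ge\ell$ gives $CN_\ell^{3/4}\ell^{-1/2}$.

For $\ell>n^{-1/2}$, this is at most $C\ell^{-2}$. For $\ell\le n^{-1/2}$ and large $n$, Jensen's inequality bounds its expectation by $Cn^{3/2}\ell$. Both bounds sum to $O(n)$.

Given $n$ segments with $k$ intersecting pairs, a plane sweep constructs their arrangement in $O((n+k)\log n)$ time [23]. Dijkstra's algorithm on the arrangement takes time of the same order. Since $\mathbb Ek=O(n)$, the theorem follows. ∎
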